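\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CV}{\mathrm{CV}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The Price of Dispersion Control in Random Multi-Agent Assignment at a Fixed Task-to-Agent Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A limit on the dispersion of workloads can be chosen sensibly only if its cost is known. This article determines the order of that cost for the $(\varepsilon,p)$-fairness models of Bhadoriya, Deka and Sundar. The setting is the assignment problem with $n$ agents, $\lceil\alpha n\rceil$ indivisible tasks and independent uniform processing times, where $\alpha\ge1$ is fixed and $n\to\infty$. Let $k=\lfloor\alpha\rfloor$. For every integer $p\ge2$, with high probability, the constraint multiplies the optimal cost by $\Theta((1-\varepsilon)^{-1/(2k)})$, until it becomes infeasible at $1-\varepsilon=\Theta(n^{-2k})$. For $p=\infty$ and $\varepsilon\ge1/2$, the factor is $\Theta(\log n+(1-\varepsilon)^{-1/k})$, until $1-\varepsilon=\Theta(n^{-k})$.

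The article then considers stable algorithms, which reassign $o(n)$ tasks on average when the times of one task are redrawn. For finite $p$, for $\varepsilon$ independent of $n$, and for every $\alpha>1$ other than $2$ and $3$, the infimum of the exponents they can attain is $1/(2\min\{k,3\})$, and polynomial-time algorithms approach it. From four tasks per agent onwards, cheap fair assignments therefore exist that no stable algorithm finds.
\end{abstract}

\section{Introduction}

A planner who gives each task to the agent that performs it fastest obtains the least total cost, and usually a very uneven division of labor. Dispersion control addresses this by keeping the cost as the objective and limiting the spread of the workloads. The $\varepsilon$-fairness model \cite{sundar} does so with one convex constraint. Bhadoriya, Deka and Sundar \cite{bds} extended it to a family indexed by a norm $p$, in which the parameter $\varepsilon$ moves from no restriction at $0$ to exact equality at $1$.

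The user of such a model needs to know how large $\varepsilon$ can be, what a given value costs, and whether a solution at that cost can be found. These questions are examined in \cite{bds} by experiments on a multi-agent assignment problem (MAAP) with uniformly random processing times. Every instance was infeasible at $\varepsilon=1$, the cost of fairness rose with $p$, and the running time rose with $\varepsilon$. This article studies the three questions by proof, for many agents and proportionally many tasks.

\subsection{Literature Review}

Earlier work on the cost of fairness follows two lines.

The first concerns the worst case. The price of fairness has been bounded for convex utility sets \cite{bft,cao} and for the division of goods and chores \cite{ckkk,barman}. These bounds treat notions such as proportional fairness, equitability and envy-freeness. They do not describe how the cost of a typical instance responds as a dispersion limit is tightened.

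The second concerns random instances. Aldous \cite{aldous} found the limiting cost of the one-to-one assignment problem, with no constraint on dispersion. For number partitioning, the smallest possible imbalance is well understood \cite{kklo,bcp}, and it is far below what the differencing method achieves \cite{kk}. There the agents are identical, so all partitions have the same total cost and no trade-off arises. Manurangsi and Suksompong \cite{ms} showed that the existence of envy-free allocations under random utilities is sensitive to the divisibility of the number of items by the number of agents. A different arithmetic effect appears below. We know of no earlier determination of the trade-off between cost and dispersion in the random MAAP.

Two existing methods are essential here. The existence proof adapts the minimum-fragment argument of Park and Pham \cite{pp}. That argument descends from \cite{alwz} and from Frankston, Kahn, Narayanan and Park \cite{fknp}, who found the order of the random multi-dimensional assignment cost and reproved the threshold for hypergraph matchings \cite{jkv}. Those results concern independent hyperedges. Bundles of tasks that overlap have dependent workloads, so we prove a version for lists of disjoint bundles.

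The limit on algorithms uses the overlap gap method \cite{gs}, which was applied to number partitioning in \cite{gk}. We combine it with the Markov chain argument of Huang and Sellke \cite{hs}.

\subsection{Contributions}

All results concern $n\to\infty$ agents, $\lceil\alpha n\rceil$ tasks and independent uniform times, with $\alpha\ge1$ fixed and $k=\lfloor\alpha\rfloor$. They are easiest to read in terms of a limit $\delta$ on the coefficient of variation. For finite $p$, this limit corresponds to $\sqrt{1-\varepsilon}$ up to constant factors.

First, the limit multiplies the optimal cost by $\Theta(\delta^{-1/k})$, down to the feasibility boundary $\delta=\Theta(n^{-k})$ (Theorem~\ref{thm:price} and Remark~\ref{rem:indices}). The exponent is a step function of the task-to-agent ratio. The linear model $p=\infty$ behaves differently: for $\varepsilon\ge1/2$, its price is at least of order $\log n$.

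Second, for fixed $\delta$, we give a polynomial-time algorithm that attains the optimal order when $\alpha\in(1,2)\cup(2,3)$, and the factor $\delta^{-1/3-o(1)}$ when $\alpha>3$ (Theorem~\ref{thm:algorithm}). It is stable, in the sense that redrawing one task changes the assignment of $o(n)$ tasks on average.

Third, again for fixed $\delta$, every stable algorithm pays a factor $\Omega(\delta^{-1/3})$, whatever $\alpha$ is and however long it runs (Theorem~\ref{thm:barrier}). Additional tasks keep improving the exponent of the optimum, but the exponent for stable algorithms stops at $1/3$.

\section{Model Development}\label{sec:model}

Let $\mathcal A$ be a set of $n$ agents and $\mathcal J$ a set of $m=\lceil\alpha n\rceil$ tasks. Agent $a$ needs time $t_{a,j}$ for task $j$. An \emph{assignment} is any map $x:\mathcal J\to\mathcal A$. Its loads and its mean load are
\[
t_a=\sum_{j:\,x(j)=a}t_{a,j},\qquad \mu=\frac1n\sum_{a\in\mathcal A}t_a .
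\]
We write $\bm t$ for the vector of loads. Throughout, $p$ is an integer with $p\ge2$, or $p=\infty$, and $D_p=n^{1-1/p}-1$.

\begin{definition}[\cite{bds}]
An assignment is \emph{at least $(\varepsilon,p)$-fair} if $(1+\varepsilon D_p)\|\bm t\|_p\le\|\bm t\|_1$. Equivalently,
\[
\varepsilon\le\varepsilon_p(\bm t)\triangleq\frac1{D_p}\left(\frac{\|\bm t\|_1}{\|\bm t\|_p}-1\right).
\]
\end{definition}

Let $\mu^*(\varepsilon,p)$ be the least mean load of such an assignment, and let $\mu^*(0)$ be the unconstrained minimum. The price of fairness is $\mu^*(\varepsilon,p)/\mu^*(0)-1$.

\begin{remark}[Normalization]
Neither fairness nor its price depends on the unit of time, so we take the $t_{a,j}$ to be independent and uniform on $[0,n]$. The least time of a task then has mean $n/(n+1)$ and variance at most $1$. Hence $\mu^*(0)\to\alpha$ in probability, and $\mu^*(\varepsilon,p)$ has the same order as the factor by which fairness multiplies the cost.
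\end{remark}

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We assume that $n$ is large, and we ignore ties, which have probability zero. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on $\varepsilon$, or on the target load $T$ introduced next.

Put $u_a=t_a/\mu-1$ and $V_r=(\frac1n\sum_a|u_a|^r)^{1/r}$, so that $V_2$ is the coefficient of variation $\CV$. For finite $p$ and a target $T>0$, define
\[
\phi(z)\triangleq z^2+|z|^p,\qquad \Phi_T\triangleq\frac1n\sum_a\phi(t_a/T-1).
\]
The following proposition translates between these quantities and $\varepsilon_p$.

\begin{proposition}\label{prop:translate}
Let $n\ge4$.
\begin{enumerate}
\item[(i)] $1-\varepsilon_p\ge\frac14\min\{1,\CV^2\}$ for every $p$, and $1-\varepsilon_\infty\ge V_1/4$.
\item[(ii)] If $p$ is finite and $\Phi_T\le1/4$, then $\mu\le2T$ and $1-\varepsilon_p\le2\cdot8^p\,\Phi_T$.
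\item[(iii)] If no load exceeds $T$, then $1-\varepsilon_\infty\le2(1-\mu/T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M_p=(\frac1n\sum_a(1+u_a)^p)^{1/p}\ge1$, with $M_\infty=\max_a(1+u_a)$. Then
\[
1-\varepsilon_p=\frac{D_p+1}{D_p}\left(1-\frac1{M_p}\right),\qquad 1\le\frac{D_p+1}{D_p}\le2 .
\]
Part (iii) follows at once. Part (i) follows from $M_p\ge M_2=(1+\CV^2)^{1/2}$, from $M_\infty\ge1+V_1/2$, and from $V_1\le2$.

For (ii), write $z_a=t_a/T-1$. Their mean $\bar z=\mu/T-1$ satisfies $|\bar z|\le\Phi_T^{1/2}\le1/2$. Since $u_a=(T/\mu)(z_a-\bar z)$,
\begin{equation}\label{eq:Vr}
V_r\le4\Bigl(\frac1n\sum_a|z_a|^r\Bigr)^{1/r}\qquad(r\ge1).
\end{equation}
The binomial theorem gives $(1+u)^p\le1+pu+2^p\phi(u)$. As $\sum_au_a=0$, we obtain $M_p\le M_p^p\le1+8^p\Phi_T$, which proves (ii).
\end{proof}

\section{Theoretical Properties}\label{sec:theory}

This section shows that a mean load of order $T$ permits a relative dispersion of order $T^{-k}$ and no less. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs assignments that meet it. Section~\ref{sec:price} converts the two bounds into the price of fairness.

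\subsection{Lower Bound on Dispersion}\label{sec:lower}

An agent has on the order of $T$ tasks that it can finish within time $T$, and so on the order of $T^k$ candidate bundles of $k$ tasks. This limits how closely its load can approach a common value.

\begin{proposition}\label{prop:lower}
There is $c=c(\alpha)>0$ such that, w.h.p., every assignment satisfies $\CV\ge V_1\ge c\mu^{-k}$.
\end{proposition}

\begin{proof}
Let $\theta=\frac12(1-\alpha/(k+1))>0$. At most $m/(k+1)\le(1-\theta)n$ agents can hold more than $k$ tasks. Every assignment therefore has at least $\theta n$ agents with at most $k$ tasks.

For $y\ge1/2$, let $w(y)=c_0y^{1-k}$, with $c_0$ small enough that $w(y)\le y/2$. Call an agent \emph{$y$-lucky} if some set of at most $k$ tasks has total time, for that agent, within $w(y)$ of $y$. Such a set is non-empty. For a given set of $i$ tasks to qualify, its first $i-1$ times must be at most $2y$, and its last must lie in an interval of length $2w(y)$. An agent is thus $y$-lucky with probability at most
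\[
\sum_{i=1}^k m^i\,\frac{(2y)^{i-1}\,2w(y)}{n^i}\le Cc_0\le\frac\theta4,
\]
after decreasing $c_0$. These events are independent across agents. By Hoeffding's inequality, more than $\theta n/2$ agents are $y$-lucky with probability at most $e^{-\theta^2n/8}$. Hence w.h.p.\ this happens for none of the polynomially many points $y\in\frac12+n^{-k}\mathbb Z$ in $[1/2,m]$.

W.h.p.\ $\mu^*(0)\ge1/2$, and then every assignment has $1/2\le\mu\le m$. Take the largest grid point $y\le\mu$. Since $n^{-k}\le w(y)/2$, at least $\theta n/2$ agents satisfy
\[
|t_a-\mu|\ge w(y)/2\ge c_0\mu^{1-k}/2 .
\]
It follows that $V_1\ge(\theta c_0/4)\mu^{-k}$.
\end{proof}

\subsection{Existence of Balanced Assignments}\label{sec:upper}

To meet the lower bound, a typical agent must receive one of its few best bundles, and these bundles must partition $\mathcal J$ exactly. We use two propositions. The first is an elementary estimate for random subset sums; see \cite{lueker} for subsets of unrestricted size.

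\begin{proposition}\label{prop:sums}
Fix an integer $h\ge1$. Take $M$ independent uniform variables on $[0,N]$ and a target $0<T\le N$. Let $S$ be the largest sum of $h$ of the variables that does not exceed $T$, with $S=0$ if there is none. Define the \emph{shortfall} $Z=1-S/T$, and put $\lambda=MT/N$. Then, for every $r\ge1$,
\[
\E Z^r\le C_{h,r}\,\lambda^{-hr}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sums}.
\end{proof}

The second proposition says that random lists contain a partition which mostly uses their first few entries.

\begin{proposition}\label{prop:lists}
For every integer $K$, there is an integer $L$ with the following property. Let $R=L(\lfloor\log_2n\rfloor+1)$, and let $k_a\in\{1,\dots,K\}$ satisfy $\sum_ak_a=m$. Give each agent, independently, a uniformly random list $B_{a,1},\dots,B_{a,R}$ of pairwise disjoint $k_a$-subsets of $\mathcal J$. Then w.h.p.\ there are indices $s_a\le R$ such that the sets $B_{a,s_a}$ partition $\mathcal J$ and
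\begin{equation}\label{eq:tail}
|\{a:s_a>Li\}|\le2^{-i}n\qquad\text{for every integer }i\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lists}.
\end{proof}

\begin{proposition}\label{prop:upper}
For every integer $r\ge1$, there is $C=C(\alpha,r)$ with the following property. For any sequence $T=T(n)\in[1,n]$, w.h.p.\ some assignment satisfies
\[
\Bigl(\frac1n\sum_a|t_a/T-1|^r\Bigr)^{1/r}\le CT^{-k}.
\]
If $T\ge C\log n$, one may also require that no load exceed $T$.
\end{proposition}

\begin{proof}
Fix sizes $k_a\in\{k,k+1\}$ with sum $m$, and take $R$ from Proposition~\ref{prop:lists} with $K=k+1$. For each agent $a$, independently of everything else, choose uniformly random disjoint sets $G_0,\dots,G_R\subseteq\mathcal J$ with
\[
|G_0|=\lfloor m/2\rfloor,\qquad |G_s|=\lfloor m/(4s^2)\rfloor\quad(1\le s\le R).
\]
Sort $G_0$ by increasing time for agent $a$, and cut it into consecutive \emph{reserve blocks} of $k_a$ tasks. Let $B_{a,s}$ be the $k_a$-subset of $G_s$ with the largest total time not exceeding $T$. If there is none, let $B_{a,s}$ be the $s$th reserve block. Write $y_{a,s}$ for the total time of $B_{a,s}$.

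A relabeling of the tasks preserves the joint law of an agent's times and its sets $G_s$. It acts on the agent's list and leaves the totals $y_{a,s}$ unchanged. The action on lists is transitive, so each list is uniform and independent of the totals. Proposition~\ref{prop:lists} therefore applies. Choose the indices $s_a$ as a function of the lists alone, and assign $B_{a,s_a}$ to $a$.

Let $Z_s$ be the shortfall of agent $a$ in $G_s$, and let $Y_s$ be the total time of its $s$th reserve block. These variables are independent, and $Z_s=1$ whenever the reserve is used. Since $T\ge1$,
\[
|y_{a,s}/T-1|\le Z_s(1+Y_s).
\]
For an integer $q\ge1$, the $i$th smallest of $M$ uniform variables on $[0,n]$ has $q$th moment $n^q\prod_{l=0}^{q-1}\frac{i+l}{M+1+l}$. Hence $\E Y_s^q\le C_qs^q$. Proposition~\ref{prop:sums} applies to $Z_s$ with $\lambda\ge T/(8s^2)$, and so
\begin{equation}\label{eq:moments}
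\E|y_{a,s}/T-1|^q\le C_q\,s^{(2k+3)q}\,T^{-kq}.
\end{equation}
By \eqref{eq:tail}, $\frac1n\sum_as_a^b$ is bounded for every fixed $b$. Given the lists, the loads $t_a=y_{a,s_a}$ are independent. Applying \eqref{eq:moments} with $q=r$ and $q=2r$ shows that $\frac1n\sum_aT^{kr}|t_a/T-1|^r$ has conditional mean $O(1)$ and conditional variance $O(1/n)$. Chebyshev's inequality proves the first claim.

For the second claim, consider the number of tasks in an agent's set $G_0$ with time at most $T/(k+1)$. It is binomial with mean at least $T/(3k+3)$. If $T\ge C\log n$ with $C$ large, a Chernoff bound shows that w.h.p.\ it is at least $(k+1)R$ for every agent. All listed bundles then have total time at most $T$.
\end{proof}

\subsection{Price of Fairness}\label{sec:price}

\begin{theorem}\label{thm:price}
Fix $\alpha\ge1$ and $p$, and let $k=\lfloor\alpha\rfloor$. There are $c,C>0$, depending only on $\alpha$ and $p$, such that the following holds w.h.p.\ in the random model of Section~\ref{sec:model}, for any sequence $\varepsilon=\varepsilon(n)\in[0,1]$.
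\begin{enumerate}
\item[(i)] Let $p<\infty$. If $1-\varepsilon\le cn^{-2k}$, no assignment is at least $(\varepsilon,p)$-fair. If $1-\varepsilon\ge Cn^{-2k}$, then
\[
c\,(1-\varepsilon)^{-1/(2k)}\le\mu^*(\varepsilon,p)\le C\,(1-\varepsilon)^{-1/(2k)} .
\]
\item[(ii)] Let $p=\infty$ and $\varepsilon\ge1/2$. If $1-\varepsilon\le cn^{-k}$, no assignment is at least $(\varepsilon,\infty)$-fair. If $1-\varepsilon\ge Cn^{-k}$, then
\[
c\bigl(\log n+(1-\varepsilon)^{-1/k}\bigr)\le\mu^*(\varepsilon,\infty)\le C\bigl(\log n+(1-\varepsilon)^{-1/k}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
W.h.p.\ every assignment has $\mu\ge1/2$. By Propositions~\ref{prop:translate}(i) and~\ref{prop:lower}, w.h.p.\ every at least $(\varepsilon,p)$-fair assignment then satisfies
\[
1-\varepsilon\ge c\mu^{-2k}\quad(p<\infty),\qquad 1-\varepsilon\ge c\mu^{-k}\quad(p=\infty).
\]
Since $\mu\le m$, both infeasibility claims follow. So do the lower bounds, apart from the term $\log n$.

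For that term, note that a task takes at least $\frac12\log n$ for every agent with probability $(1+o(1))n^{-1/2}$. The tasks are independent, so w.h.p.\ such a task exists. The constraint for $p=\infty$ implies $\mu\ge\varepsilon\max_at_a\ge\frac14\log n$.

For the upper bound in (i), apply Proposition~\ref{prop:upper} with $r=p$ and $T=C_1(1-\varepsilon)^{-1/(2k)}$. The resulting assignment has $\Phi_T\le C_2T^{-2k}$, with $C_2$ independent of $C_1$. For large $C_1$, Proposition~\ref{prop:translate}(ii) shows that it is at least $(\varepsilon,p)$-fair and has $\mu\le2T$.

For (ii), take $r=1$ and $T=C_1(\log n+(1-\varepsilon)^{-1/k})$. No load exceeds $T$, and $1-\mu/T\le C_2T^{-k}$, so Proposition~\ref{prop:translate}(iii) applies. In both cases, the assumed lower bound on $1-\varepsilon$ ensures $T\le n$.
\end{proof}

Theorem~\ref{thm:price} shows that all finite values of $p$ share one price law. The different exponent for $p=\infty$ reflects the fact that $1-\varepsilon$ then measures dispersion to first order, not to second. The term $\log n$ has a separate cause: one slow task forces the mean load of all agents upwards.

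\begin{remark}[Other indices]\label{rem:indices}
The Hoover index equals $V_1/2$, and the Gini coefficient lies between $V_1/2$ and $V_1$. Propositions~\ref{prop:lower} and~\ref{prop:upper}, together with \eqref{eq:Vr}, therefore cover both indices as well as $\CV$. W.h.p., bounding any of the three by $\delta$ is infeasible if $\delta\le cn^{-k}$, and has optimal mean load $\Theta(\delta^{-1/k})$ if $Cn^{-k}\le\delta\le1$.
\end{remark}

\section{Stable Algorithms}\label{sec:algorithms}

The proof of Proposition~\ref{prop:lists} is a counting argument and gives no efficient way to find the partition. We now ask how much of Theorem~\ref{thm:price} can be realized by algorithms that respond moderately to small changes of the data. The following notion is a distributional form of average sensitivity \cite{vy}.

\begin{definition}
An algorithm maps an instance and an independent random seed to an assignment. Choose a task uniformly at random, redraw its $n$ processing times, and keep the seed. The \emph{sensitivity} $\Lambda$ is the expected number of tasks whose agent changes. The algorithm is \emph{stable} if $\Lambda=o(n)$.
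\end{definition}

Every algorithm has $\Lambda\le m$, so stability excludes only the largest possible order of sensitivity. It places no limit on running time. Throughout this section, $\varepsilon$ and $T$ are fixed as $n\to\infty$.

\subsection{A Layered Algorithm}\label{sec:layered}

Each agent can easily choose a good bundle while many tasks remain. The difficulty lies in placing the tasks that are left over. The algorithm gives them to a small group of agents, who correct their loads at the expense of a smaller group, and so on. The last group corrects its loads with tasks that take almost no time for someone else.

Let $\alpha>1$, and set
\[
h=\min\{\lceil\alpha\rceil-1,\,3\},\qquad\beta=(\alpha-h)/2>0 .
\]
Fix $0<\gamma\le1/10$, let $H=\lceil3/\gamma\rceil$, and let $T$ be a large target. Define $f_i=T^{-1/3-(i-1)\gamma}$ for $i=1,\dots,\ell$, where $\ell$ is the last index for which this is at least $T^{-2+5\gamma}$. Thus $\ell$ depends only on $\gamma$, and $f_\ell<T^{-2+6\gamma}$.

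Before looking at the times, fix disjoint layers of agents $\mathcal A_1,\dots,\mathcal A_\ell$ with $|\mathcal A_i|=\lceil f_in\rceil$. The other agents form $\mathcal A_0$, and $|\mathcal A_0|\ge n/2$ for large $T$. Also fix disjoint sets of tasks $\mathcal J_1,\dots,\mathcal J_\ell$, each of size $\lfloor\beta n/\ell\rfloor$. The other tasks form $\mathcal J_0$, and $|\mathcal J_0|\ge(h+\beta)n$. With the conventions $\mathcal A_{\ell+1}=\mathcal A_0$ and $f_{\ell+1}=1$, put
\[
U_i=T^\gamma\max\{f_i,1/T\}/f_{i+1}.
\]
Then $U_i\le T^{1-3\gamma}$ for $i<\ell$, and $U_\ell=T^{\gamma-1}$.

An agent \emph{fills} a capacity with $q$ tasks from a given set by taking the $q$-subset of largest total time within that capacity. It takes nothing if no such subset exists. The algorithm has four steps.

\begin{enumerate}
\item For $1\le i\le\ell$, call $j\in\mathcal J_i$ a \emph{link} if $t_{a,j}\le T$ for some $a\in\mathcal A_i$ and $t_{b,j}\le U_i$ for some $b\in\mathcal A_{i+1}$. Its \emph{owner} is the first such $a$ in a random order, drawn independently for each task. Its \emph{backup} is its fastest agent in $\mathcal A_{i+1}$.
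\item In a fixed order, each agent of $\mathcal A_0$ fills capacity $T$ with $h$ tasks from what remains of $\mathcal J_0$.
\item Each unassigned task that is not a link goes to its fastest agent in $\mathcal A_1$.
\item For $i=1,\dots,\ell$ in turn, let $b_a$ be the current load of $a\in\mathcal A_i$. If $b_a\le T/2$, agent $a$ fills capacity $T-b_a$ with $H$ of the links it owns. Every link that its owner does not take goes to its backup.
\end{enumerate}

The filled subsets have bounded size, so enumeration carries out all steps in polynomial time.

\begin{theorem}\label{thm:algorithm}
Fix $\alpha>1$ and a finite $p$, and let $h=\min\{\lceil\alpha\rceil-1,3\}$. Let $\kappa=h$ if $h\le2$, and let $\kappa$ be any number in $(0,3)$ if $h=3$. There is $C=C(\alpha,p,\kappa)$ with the following property. For every fixed $\varepsilon\in[0,1)$, the layered algorithm with suitable $\gamma$ and $T$ is stable. For all large $n$, with probability at least $0.99$, it returns an at least $(\varepsilon,p)$-fair assignment with
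\[
\mu\le C(1-\varepsilon)^{-1/(2\kappa)} .
\]
\end{theorem}

\begin{proof}
Constants may depend on $\alpha$, $p$ and $\gamma$. We first show that, for large $T$ and for $n$ large in terms of $T$,
\begin{equation}\label{eq:alg}
\E\Phi_T\le C\bigl(T^{-2h}+T^{-6+9\gamma}\bigr).
\end{equation}
We use the fact that a binomial variable with mean $\lambda$ has $r$th moment at most $C_r(\lambda+\lambda^r)$.

\emph{Links.} Since $f_{i+1}U_i\le1$, a task of $\mathcal J_i$ is a link with probability
\[
\Theta\bigl(\min\{1,f_iT\}\cdot f_{i+1}U_i\bigr)=\Theta(T^\gamma f_i).
\]
Its owner and backup are uniform in their layers, and different tasks are independent. The number $M_a$ of links owned by $a\in\mathcal A_i$ is therefore binomial with mean $\Theta(T^\gamma)$. The number $N_a$ of links with backup $a\in\mathcal A_{i+1}$ is binomial with mean $\Theta(T^\gamma f_i/f_{i+1})$. This mean is $\Theta(T^{2\gamma})$ for $i<\ell$, and $O(T^{-2+7\gamma})$ for $i=\ell$.

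\emph{Agents of $\mathcal A_0$.} At the turn of agent $a$ in Step~2, at least $\beta n$ tasks remain, and the set of remaining tasks is independent of the times of $a$. By Proposition~\ref{prop:sums}, its shortfall satisfies $\E Z^2\le CT^{-2h}$. Step~4 adds at most $U_\ell N_a$ to its load. Since $Z\le1$ and $U_\ell\le T$,
\[
\E\phi(t_a/T-1)\le CT^{-2h}+C(U_\ell/T)^2\,\E N_a^p\le CT^{-2h}+CT^{-6+9\gamma}.
\]

\emph{Agents of the other layers.} We claim that, for every integer $r\ge1$,
\begin{equation}\label{eq:base}
\E b_a^r\le C_rT^{(1-\gamma)r}.
\end{equation}
For $a\in\mathcal A_i$ with $i\ge2$, this follows from $b_a\le T^{1-3\gamma}N_a$. For $a\in\mathcal A_1$, we have $b_a\le\sum_jX_j$, where $X_j=t_{a,j}$ if $a$ is the fastest agent of $\mathcal A_1$ for $j$, and $X_j=0$ otherwise. The $X_j$ are independent. For each integer $q\ge1$,
\[
\sum_j\E X_j^q\le\frac m{|\mathcal A_1|}\,q!\Bigl(\frac n{|\mathcal A_1|}\Bigr)^q\le C_qT^{2q/3}.
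\]
Expanding $(\sum_jX_j)^r$ gives $\E b_a^r\le C_rT^{2r/3}$, which proves \eqref{eq:base}.

If $b_a>T/2$, then $t_a=b_a$, and $\phi(t_a/T-1)\le2(2b_a/T)^r$ for every $r\ge p$. By \eqref{eq:base} with $r\ge\max\{p,6/\gamma\}$, this case contributes $O(T^{-6})$ to the expectation.

For the other case, condition on which tasks are links, on their owners, and on all times except those of links for their owners. The excepted times are independent and uniform on $[0,T]$. The load $b_a$ depends only on the conditioned data and on the excepted times of earlier layers. When $b_a\le T/2$, Proposition~\ref{prop:sums} thus applies with $\lambda\ge M_a/2$, and $|t_a/T-1|$ is at most the shortfall. A Chernoff bound gives $M_a\ge cT^\gamma$, except with probability $e^{-cT^\gamma}$. This case contributes $O(T^{-2H\gamma}+e^{-cT^\gamma})=O(T^{-6})$, and \eqref{eq:alg} follows.

Choose $\gamma$ with $6-9\gamma\ge2\kappa$, and take $T=C_1(1-\varepsilon)^{-1/(2\kappa)}$ with $C_1$ large. Markov's inequality and Proposition~\ref{prop:translate}(ii) give the stated fairness and cost.

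\emph{Stability.} Compare two runs that differ in the times of one task $j$. Let $Q_i$ be the number of agents, among the first $i$ in Step~2, whose choices differ. The two pools of remaining tasks then differ in at most $2hQ_i$ tasks. The next agent chooses differently only if one of its two choices contains one of these tasks or contains $j$.

Given the past, each of the two choices is empty or a uniform $h$-subset of its pool. The probability of a different choice is thus at most $2h(2hQ_i+1)/(\beta n)$. Hence $\E(Q_{i+1}+1)\le(1+C/n)\,\E(Q_i+1)$. It follows that Steps~1--3 assign $O(1)$ tasks differently in expectation.

Since $T$ is fixed, w.h.p.\ no agent owns more than $\log n$ links in either run. An agent acts differently in Step~4 only if, in one of the runs, it holds a differently assigned task, or it holds or owns $j$. Counting $j$ among the differences, each layer multiplies their number by $O(\log n)$. Therefore $\Lambda\le O(\log^\ell n)+o(m)=o(n)$.
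\end{proof}

\begin{remark}
For $\alpha=1$, the assignment of Proposition~\ref{prop:upper} gives each agent one task. A minimum-cost perfect matching with costs $\phi(t_{a,j}/T-1)$ therefore attains the order in Theorem~\ref{thm:price}(i) in polynomial time.
\end{remark}

\subsection{Overlap Gap Property}

The last layer of the algorithm leaves roughly a fraction $T^{-2}$ of the agents with relative errors of roughly $T^{-2}$. This accounts for its coefficient of variation of roughly $T^{-3}$. We show that the set of solutions breaks apart at these same scales.

Fix $T\ge1$ and set
\[
g=(64e^{18}\alpha)^{-1/2},\qquad\eta=g^2/T^2 .
\]
Call an assignment \emph{good} for an instance if $\mu\le T$ and $\CV\le g^3T^{-3}$. Let $x$ and $x'$ be assignments for instances $I=(t_{a,j})$ and $I'=(t'_{a,j})$. Their \emph{distance} is the number of tasks $j$ with
\[
\bigl(x(j),t_{x(j),j}\bigr)\ne\bigl(x'(j),t'_{x'(j),j}\bigr).
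\]
This distance satisfies the triangle inequality.

\begin{proposition}\label{prop:gap}
Let $I'$ be obtained from a random instance $I$ by redrawing the times of any fixed set of tasks. With probability at least $1-2^{1-\eta n}$, there are no good assignments $x$ for $I$ and $x'$ for $I'$ whose distance lies in $[\eta n,2\eta n]$.
\end{proposition}

\begin{proof}
Put $\sigma=g^3/T^2$ and $\tau=\sigma/\sqrt\eta=\eta T$. The loads of a good assignment satisfy $\|\bm t-\mu\bm e\|_2\le\sigma\sqrt n$, where $\bm e$ is the vector of ones.

Suppose that $x$ and $x'$ are good and at distance $s\in[\eta n,2\eta n]$. Let $V$ be the set of agents that hold one of the $s$ differing tasks in $x$ or in $x'$. Then $v=|V|\le2s\le n/2$.

The load difference $\bm\Delta=\bm t'-\bm t$ vanishes outside $V$, and $\|\bm\Delta-(\mu'-\mu)\bm e\|_2\le2\sigma\sqrt n$. The coordinates outside $V$ give $|\mu'-\mu|\le3\sigma$, so $\|\bm\Delta\|_2\le5\sigma\sqrt n$. Also $\sigma\sqrt{vn}\le\sqrt2\,\tau s$.

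Let $\Sigma$ be the sum of the $2s$ times that the differing tasks take under $x$ and $x'$. By the Cauchy--Schwarz inequality,
\[
\|\bm\Delta\|_1\le5\sigma\sqrt{vn}\le8\tau s,\qquad
\Sigma\le\sum_{a\in V}(t_a+t_a')\le2\bigl(vT+\sigma\sqrt{vn}\bigr)\le7sT .
\]
Consequently,
\begin{equation}\label{eq:witness}
\Sigma/T+\|\bm\Delta\|_1/\tau\le15s .
\end{equation}

Both terms in \eqref{eq:witness} are determined by the instances and by the \emph{pattern} of the pair, which records the $s$ tasks and the two agents of each. In a pattern, the two agents of a task are distinct unless that task was redrawn. The $2s$ times of a fixed pattern are therefore independent and uniform on $[0,n]$.

If $d\ge1$ of these times belong to agent $a$, then $\Delta_a$ is their signed sum. Integrating one time against $e^{-|\Delta_a|/\tau}$ gives a factor at most $2\tau/n$. Integrating each other time $t$ against $e^{-t/T}$ gives a factor at most $T/n$. By Markov's inequality, a fixed pattern satisfies \eqref{eq:witness} with probability at most
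\[
e^{15s}\,\E\,e^{-\Sigma/T-\|\bm\Delta\|_1/\tau}\le e^{15s}(T/n)^{2s}(2\eta)^v .
\]

There are at most $\binom ms\binom nvv^{2s}$ patterns with given $s$ and $v$. We have
\[
\binom ms\le\Bigl(\frac{2e\alpha}\eta\Bigr)^s,\qquad v\le4\eta n,\qquad\sum_v\binom nv(2\eta)^v\le e^{2\eta n}\le e^{2s}.
\]
The total probability for a given $s$ is thus at most $(32e^{18}\alpha\,\eta T^2)^s=2^{-s}$. Summing over $s\ge\eta n$ completes the proof.
\end{proof}

As the tasks are gradually redrawn, an algorithm that keeps producing good assignments must jump across this gap. The next proof turns that observation into a bound, following \cite{hs}.

\begin{theorem}\label{thm:barrier}
For every $\alpha\ge1$, there is $c=c(\alpha)>0$ with the following property. For every $p$ and every fixed $\varepsilon\in[0,1)$, any stable algorithm returns an at least $(\varepsilon,p)$-fair assignment with
\[
\mu\le c(1-\varepsilon)^{-1/6}
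\]
with probability tending to $0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Take $c=g/2$ and $T=c(1-\varepsilon)^{-1/6}$. If $T<1$, then w.h.p.\ no assignment has $\mu\le T$. Otherwise $1-\varepsilon<1/4$, and Proposition~\ref{prop:translate}(i) gives $\CV\le2\sqrt{1-\varepsilon}\le g^3T^{-3}$ for every at least $(\varepsilon,p)$-fair assignment. It therefore suffices to show that the output is good with probability $o(1)$. Suppose instead that this probability is at least $\zeta>0$ for infinitely many $n$.

Start from a random instance $I_0$. Obtain $I_{i+1}$ from $I_i$ by redrawing each task independently with probability
\[
\rho=\frac{\zeta^2\eta n}{2m(\Lambda+1)} .
\]
This Markov chain is stationary and reversible. Run the algorithm on all its instances with a single seed. Call a step \emph{smooth} if both outputs are good and their distance is at most $\eta n$.

Redrawing the selected tasks one at a time shows that the expected distance in a step is at most $\rho m(\Lambda+1)$. The distance therefore exceeds $\eta n$ with probability at most $\zeta^2/2$. Given the seed, the selected set and the times of the other tasks, the two instances are independent and identically distributed. By Jensen's inequality, both outputs are good with probability at least $\zeta^2$. A step is thus smooth with probability at least $\zeta^2/2$.

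Let $q_N$ be the probability that $N$ consecutive steps are smooth. Given the seed and the middle instance of a path of $2N$ steps, the forward half and the reversed backward half are independent and identically distributed. Hence $q_{2N}\ge q_N^2$. Choose a power of two $N\in[1/\rho,2/\rho)$. Stability gives $N=o(n)$, and so
\begin{equation}\label{eq:smooth}
q_N\ge(\zeta^2/2)^N=e^{-o(n)} .
\end{equation}

On the other hand, two events hold except with probability $e^{-\Omega(n)}$. First, the conclusion of Proposition~\ref{prop:gap} holds for every pair $(I_0,I_i)$ with $i\le N$; to see this, condition on the selected sets and take a union bound. Second, more than $2\eta n$ tasks are redrawn by time $N$, since each is redrawn independently with probability at least $1-1/e$.

On these events, the distance from the first output starts at $0$ and ends above $2\eta n$. If all steps were smooth, it would lie in $[\eta n,2\eta n]$ at some good output, which the first event forbids. Thus $q_N\le e^{-\Omega(n)}$, contradicting \eqref{eq:smooth}.
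\end{proof}

\subsection{Price of Fairness for Stable Algorithms}

Fix $\alpha$ and a finite $p$. Call an exponent $\xi$ \emph{stably attainable} if there is a constant $C$ with the following property. For every $\varepsilon\in[0,1)$, some stable algorithm returns an at least $(\varepsilon,p)$-fair assignment with $\mu\le C(1-\varepsilon)^{-\xi}$, with probability at least $0.99$ for all large $n$.

\begin{corollary}\label{cor:main}
If $p$ is finite, $\alpha>1$ and $\alpha\notin\{2,3\}$, then the infimum of the stably attainable exponents is
\[
\frac1{2\min\{\lfloor\alpha\rfloor,3\}} .
\]
The infimum is the same if the algorithms must also run in polynomial time.
\end{corollary}

\begin{proof}
For these values of $\alpha$, we have $h=\min\{k,3\}$, so Theorem~\ref{thm:algorithm} gives the upper bound. Letting $\varepsilon\to1$ in Theorems~\ref{thm:price} and~\ref{thm:barrier} gives $\xi\ge1/(2k)$ and $\xi\ge1/6$, respectively.
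\end{proof}

For example, with ten tasks per agent, the optimal cost grows like $(1-\varepsilon)^{-1/20}$. Every stable algorithm pays at least a constant times $(1-\varepsilon)^{-1/6}$. For each $\alpha\ge4$, the ratio between the two costs is unbounded as $\varepsilon\to1$.

\section{Conclusion}

For the MAAP with independent uniform times and a fixed task-to-agent ratio $\alpha$, this article determines, up to constant factors, the limit of feasibility and the cost of $(\varepsilon,p)$-fairness, taking $\varepsilon\ge1/2$ when $p=\infty$. Both exponents depend on $\alpha$ only through $\lfloor\alpha\rfloor$. At a fixed $\varepsilon\in[1/2,1)$, every finite $p$ has a bounded price, while the price of the linear model grows like $\log n$. This should be weighed against the computational advantage of the linear model reported in \cite{bds}. For finite $p$ and $\alpha>3$, the exponent for stable algorithms is $1/6$, which is strictly worse than the optimal one when $\alpha\ge4$.

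The results have three limits. The constants depend on $\alpha$, so the theorems give no numerical prediction for a few agents with many tasks each. The exponent for stable algorithms is not determined at $\alpha=1$, $2$ and $3$. Finally, Theorem~\ref{thm:barrier} does not exclude an unstable polynomial-time algorithm with a better exponent.

\appendix

\section{Proof of Proposition~\ref{prop:sums}}\label{app:sums}

Rescale so that $T=1$. Then $N\ge1$ and $\lambda=M/N$. Fix $0<z<1$ and let $b=\lceil Nz^{-1/h}\rceil$, so that $b\ge N$ and $1\le(b/N)^hz\le2^h$.

A \emph{trial} uses $h$ disjoint groups of $b$ variables. Let $X$ count the ways of selecting one variable from each group with sum in $[1-z,1]$. Each selection succeeds with probability
\[
\frac{1-(1-z)^h}{h!\,N^h}\ge\frac z{h!\,N^h},
\]
so $\E X\ge1/h!$.

Given the values of one selection, another that differs from it in $i\ge1$ groups succeeds with probability at most $zN^{-i}$. Indeed, $i-1$ of its new variables must be at most $1$, and the last must lie in an interval of length $z$. Hence
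\[
\E X^2\le\E X\Bigl(1+\sum_{i=1}^h\binom hi(b/N)^iz\Bigr)\le(1+4^h)\,\E X .
\]
By the Cauchy--Schwarz inequality, $\PP(X>0)\ge c_0\triangleq1/(h!\,(1+4^h))$.

The $M$ variables supply $\lfloor M/(hb)\rfloor\ge\lambda z^{1/h}/(2h)-1$ independent trials. Therefore
\[
\PP(Z>z)\le\exp\Bigl(1-\frac{c_0}{2h}\lambda z^{1/h}\Bigr).
\]
Integrating against $rz^{r-1}\,dz$ gives $\E Z^r\le C_{h,r}\lambda^{-hr}$. \qed

\section{Proof of Proposition~\ref{prop:lists}}\label{app:lists}

We introduce notation, prove two lemmas, and then combine them. The fragments, and the counting idea in Lemma~\ref{lem:fragments}, are those of Park and Pham \cite{pp}. The restriction to free sets, together with Lemma~\ref{lem:spread}, accommodates the disjointness within each list.

An \emph{offer} is a pair $(a,B)$ with $B\subseteq\mathcal J$ and $|B|=k_a$. Let $\mathcal H_0$ be the family of assignments with bundle sizes $k_a$, each viewed as a set of $n$ offers. A subset $F$ of such an assignment is \emph{free} if, for each $(a,B)\in F$, the set $B$ is disjoint from every bundle in the list of $a$. Define
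\[
\Gamma=(4e)^K,\qquad w(F)=\prod_{(a,B)\in F}\frac\Gamma{\binom m{k_a}} .
\]

Let $L=\lceil8\Gamma\rceil+1$, $\ell=\lfloor\log_2n\rfloor+1$ and $r_i=2^{-i}n$, so that $r_\ell<1$. For $1\le i\le\ell$, put
\[
L_i=\begin{cases}L-1&\text{if }r_i\ge\log n,\\ \lceil\sqrt{\log n}\,\rceil&\text{otherwise.}\end{cases}
\]
The second case occurs only for the last $O(\log\log n)$ indices. Hence, for large $n$, we have $L_i\ge8\Gamma$ and $L_1+\dots+L_i\le Li$ for all $i\le\ell$. Cut the beginning of each list into consecutive segments of lengths $L_1,\dots,L_\ell$. Let $W_i$ be the set of offers in the $i$th segments of all agents.

We define families $\mathcal H_i$ and $\mathcal U_i$ recursively. For each $S\in\mathcal H_{i-1}$, choose $S'\in\mathcal H_{i-1}$ with $S'\subseteq S\cup W_i$ and $|S'\setminus W_i|$ as small as possible, breaking ties by a fixed rule. Call $F=S'\setminus W_i$ the \emph{fragment} of $S$, and note that $F\subseteq S$. Put $F$ in $\mathcal H_i$ if $|F|\le r_i$, and in $\mathcal U_i$ otherwise. The members of $\mathcal H_i$ have size at most $r_i$, and $\mathcal H_i$ depends only on $W_1,\dots,W_i$.

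\begin{lemma}\label{lem:fragments}
For $1\le i\le\ell$,
\[
\E\sum_{F\in\mathcal U_i,\ F\text{ free}}w(F)\le(4\Gamma/L_i)^{\max\{1,r_i\}} .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the finite set of all systems of lists, which carries the uniform distribution. Consider triples consisting of a system $\omega\in\Omega$, a free set $F\in\mathcal U_i(\omega)$, and a position in the $i$th segment for each agent appearing in $F$. Each pair $(\omega,F)$ gives $L_i^{|F|}$ triples.

Overwrite the chosen positions with the bundles of $F$. Since $F$ is free, the result is again a system $\omega'\in\Omega$. It has the same family $\mathcal H_{i-1}$ as $\omega$, and its $i$th segments form a set $W_i'\subseteq W_i\cup F$.

Let $F=S'\setminus W_i$ be the fragment of $S$. The offers of $S'\setminus F$ lie in $W_i$ and belong to agents whose lists were not changed. Thus $S'\subseteq W_i'$. For each system $\omega'$ that arises, we may therefore fix some $\widehat S\in\mathcal H_{i-1}$ with $\widehat S\subseteq W_i'$, depending on $\omega'$ alone. Then $\widehat S\subseteq S\cup W_i$ and $\widehat S\setminus W_i\subseteq F$. The minimality of $|F|$ forces $\widehat S\setminus W_i=F$, and so $F\subseteq\widehat S$.

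Given $\omega'$, there are consequently at most $2^{r_{i-1}}=4^{r_i}$ choices of $F$. The overwritten positions are determined by $\omega'$ and $F$. Their former contents can be chosen in at most $\prod_{(a,B)\in F}\binom m{k_a}$ ways. Give each triple the weight $w(F)L_i^{-|F|}$. Since $|F|\ge\max\{1,r_i\}$, summing over the triples yields
\[
\sum_{\omega\in\Omega}\ \sum_{F\in\mathcal U_i(\omega),\ F\text{ free}}w(F)\le|\Omega|\,4^{r_i}(\Gamma/L_i)^{\max\{1,r_i\}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
W.h.p.\ there is a probability distribution on the free members $S$ of $\mathcal H_0$ such that $\PP(F\subseteq S)\le w(F)$ for every free set $F$.
\end{lemma}

\begin{proof}
Give agent $a$ exactly $k_a$ slots, so that there are $m$ slots in all. Forbid a slot--task pair if the task occurs in the list of the slot's agent. Each slot is in $O(\log n)$ forbidden pairs. By a Chernoff bound, w.h.p.\ the same is true of each task. We may therefore assume that no slot or task is in more than $d=\lceil\log^2n\rceil$ forbidden pairs. Hall's theorem then gives a perfect matching of allowed pairs. Choose such a matching uniformly at random; it defines a free assignment $S$.

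Fix disjoint allowed pairs $e_1,\dots,e_u$. Let $P_i$ be the number of perfect matchings that contain $e_1,\dots,e_i$. In a matching counted by $P_{i+1}$, exchange the task of $e_{i+1}$ with the task of a slot outside $e_1,\dots,e_i$, allowing the trivial exchange. At least $\max\{1,m-i-2d\}$ choices keep all pairs allowed. The result is counted by $P_i$, and it determines both the original matching and the choice. Hence
\[
P_0\ge P_u\prod_{i=0}^{u-1}\max\{1,m-i-2d\}.
\]

Each factor is at least $(m-i)/2$, unless $m-i<4d$. There are at most $4d$ exceptional factors, each at least $(m-i)/(4d)$. They occur only if $u>m-4d$, in which case $(4d)^{4d}\le2^u$. Since $m(m-1)\cdots(m-u+1)\ge(m/e)^u$, we obtain $P_u/P_0\le(4e/m)^u$.

A bundle of agent $a$ can be placed in its slots in $k_a!$ ways. Therefore
\[
\PP(F\subseteq S)\le\prod_{(a,B)\in F}k_a!\,(4e/m)^{k_a}\le w(F).\qedhere
\]
\end{proof}

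We can now prove Proposition~\ref{prop:lists}. By Lemma~\ref{lem:fragments}, the free members of $\mathcal U_1\cup\dots\cup\mathcal U_\ell$ have expected total weight at most
\[
\ell\,2^{-\log n}+O\Bigl(\frac{\log\log n}{\sqrt{\log n}}\Bigr)=o(1).
\]
W.h.p.\ this weight is less than $1$, and the conclusion of Lemma~\ref{lem:spread} holds. Subsets of a free assignment are free, so some free $S\in\mathcal H_0$ contains no member of any $\mathcal U_i$. Its successive fragments are subsets of $S$, and hence they lie in $\mathcal H_1,\dots,\mathcal H_\ell$. As $r_\ell<1$, it follows that $\emptyset\in\mathcal H_\ell$.

Start from $F_\ell=\emptyset$. By the definition of $\mathcal H_i$, we can successively choose $F_{i-1}\in\mathcal H_{i-1}$ with $F_i=F_{i-1}\setminus W_i$. Then $F_0$ is an assignment, and
\[
|F_0\setminus(W_1\cup\dots\cup W_i)|=|F_i|\le2^{-i}n\qquad(0\le i\le\ell).
\]
In particular, every offer of $F_0$ occurs in the lists. Since $L_1+\dots+L_i\le Li$, the positions of these offers satisfy \eqref{eq:tail}. \qed

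\end{document}
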